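\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{How rarely can k-means++ find the discrete optimum?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The k-means++ seeding algorithm selects only data points, so it is natural to compare it with the best choice of $k$ data points. Jaiswal, Jain and Yadav~\cite{jjy13} gave a planar dataset on which it comes within a factor $1.000125$ of this discrete optimum only with probability $2^{-\Omega(k)}$. We ask how small such a probability can be. For datasets of $mk$ points in any fixed dimension, where $3\le m\le 4^k$, and for $0\le\epsilon\le 0.99$, we show that the worst-case probability of a $(1+\epsilon)$-approximation is the $k^{th}$ power of
\[
\Theta\left(m^{\epsilon-1}\cdot\min\left\{1,\ \epsilon\ln m+\frac{\ln\ln m}{\ln m}\right\}\right).
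\]
Near $\epsilon=0$, the algorithm does much better in low dimension than in high dimension. The worst-case probability of an exactly optimal solution is $\Theta(\frac{\ln\ln m}{m\ln m})^k$ in the plane, and it falls to $\Theta(m^{-3})^k$ when the dimension reaches a large enough multiple of $\log m$. The bounds need no assumption on the separation or aspect ratio of the data.
\end{abstract}

\section{Introduction}

We study the version of k-means clustering in which centers must be data points.
\begin{quote}
{\bf (Discrete k-means problem)}: Given a multiset $X$ of $n$ points in $\R^d$, choose a set $C$ of at most $k$ of them to minimize $\phi_C(X)=\sum_{x\in X}D_C(x)^2$. Here $D_C(x)$ is the Euclidean distance from $x$ to the nearest point of $C$. The minimum is denoted by $\OPT$.
\end{quote}
The seeding algorithm of Arthur and Vassilvitskii~\cite{av07} returns a feasible solution of this problem.
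\begin{quote}
{\bf (k-means++ seeding)}: Let $S$ consist of one uniformly random data point. While $|S|<k$ and $\phi_S(X)>0$, draw a data point $x$ with probability $D_S(x)^2/\phi_S(X)$ and add it to $S$.
\end{quote}
Any $k$ distinct locations are returned with positive probability, so restarting the algorithm eventually solves the problem exactly. How many restarts can it take to reach the optimum, or to come within a factor $1+\epsilon$ of it?

Guessing $k$ points uniformly at random takes at most $\binom nk\le(en/k)^k$ attempts in expectation. For k-means++, it is not obvious that there is any bound in terms of $n$ and $k$, because two very close points are almost never picked together.

\subsection{Related work}
Most work compares k-means++ with the optimum over unrestricted centers. The expected ratio is $O(\log k)$~\cite{av07}. Makarychev et al.~\cite{mrs20} improved the constant, and Reddy~\cite{r26} found the exact worst-case ratio, which is $2\ln k+O(1)$. Kaplan and Naori~\cite{kn26} found the exact ratio for k-median.

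On every dataset, a sufficiently large constant ratio is reached with probability $2^{-O(k)}$; see Aggarwal et al.~\cite{adk09} and Jaiswal and Garg~\cite{jg12}. Brunsch and R\"oglin~\cite{br13} showed that in high dimension even a small multiple of $\log k$ can be exponentially unlikely. Jaiswal, Jain and Yadav~\cite{jjy13} took up the planar case. They proved that for $k\ge 10^3$, a discrete ratio below $1+1/8000$ can have probability at most $2\sqrt k\cdot2^{-k/300}$. Bhattacharya et al.~\cite{bja14} then gave planar instances for logarithmic ratios.

Jaiswal et al.~\cite{jks12} reach ratio $1+\epsilon$ with a different algorithm, which takes means of many sampled points. For the seeding algorithm itself, we know of no earlier lower bound on the success probability that holds for all datasets at a ratio below $2$.

\subsection{Main Results}
Throughout the paper,
\[
k\ge2,\qquad 3\le m\le4^k,\qquad 0\le\epsilon\le0.99 .
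\]
A run {\em succeeds} if its cost is at most $(1+\epsilon)\OPT$. Define $q_d=q_d(m,k,\epsilon)$ by letting $q_d^{\,k}$ be the infimum of the success probability over all datasets of at most $mk$ points in $\R^d$.

\begin{theorem}[Main Theorem]\label{thm:main}
For every fixed $d\ge1$,
\[
q_d=\Theta\left(m^{\epsilon-1}\cdot\min\left\{1,\ \epsilon\ln m+\frac{\ln\ln m}{\ln m}\right\}\right).
\]
The upper bound holds with an absolute constant, for datasets on a line. The constant in the lower bound is $2^{-O(d)}$.
\end{theorem}

At the ratio studied in~\cite{jjy13}, the worst-case probability is therefore $\Theta(m^{-0.999875})^k$. The instance there has $\Theta(4^k)$ points at its smallest. With that many points the worst case is $2^{-\Theta(k^2)}$.

\begin{theorem}\label{thm:high}
Let $\beta=\min\{1,\epsilon\ln m+1/m\}$. With absolute constants,
\[
q_d=\Omega\big(m^{\epsilon-1}\beta^2(\ln m)^{-\epsilon}\big)\quad\text{for every }d,
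\]
and $q_d=O(m^{\epsilon-1}\beta^2)$ whenever $d\ge c\ln(2/\beta)$, for an absolute constant $c$.
\end{theorem}

These two bounds match up to a constant when $\epsilon\le1/\ln\ln m$. For the exact optimum, the worst-case expected numbers of attempts compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\qquad}l}
\hline
Uniform guessing & $\Theta(m)^k$\\
k-means++, fixed dimension & $\Theta(m\ln m/\ln\ln m)^k$\\
k-means++, dimension at least $c\ln(2m)$ & $\Theta(m^3)^k$\\
\hline
\end{tabular}
\end{center}
By the last sentence of Theorem~\ref{thm:main}, the cubic behavior also requires dimension $\Omega(\log m)$.

\subsection{Our techniques}
The instance of~\cite{jjy13} has about $4^{-j}$ of its points at distance $2^j$, so all scales have about the same cost. We show that this profile is extremal. The proof rests on three observations.
\begin{itemize}
\item {\bf Observation 1}: Success is rare when the optimal centers are single points that lie close together, and the rest of the data carries a large cost of which any one center removes only a little. On the line, geometric tails as in~\cite{jjy13} supply this cost. In high dimension, nearly orthogonal directions supply much more.

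\item {\bf Observation 2}: In fixed dimension, no cluster of an optimal solution has a heavier tail than this profile. It follows that optimal centers cannot be too close. Long tails also need empty space, which makes some of the centers easier to find. This is the source of the factor $\ln\ln m$.

\item {\bf Observation 3}: A procedure that knows a good solution can steer toward it, and k-means++ imitates this procedure with a probability that we can bound. A slack of $\epsilon$ allows about $\epsilon k$ centers to be dropped or replaced by typical points of their clusters.
\end{itemize}

Several ingredients are familiar. Lemma~\ref{lem:cert} is the dual certificate of the facility location LP, as in~\cite{jv01}. The covering in Lemma~\ref{lem:tail} is the exponential grid of Har-Peled and Mazumdar~\cite{hm04}; Bhattacharya et al.~\cite{bfj22} use such coverings to study how the optimal cost decreases with $k$. Lemma~\ref{lem:loose} sets aside points that are already well served, in the spirit of~\cite{jks12}, and uses Stone's cone argument~\cite{s77}. Deshpande and Vempala~\cite{dv06} compare adaptive sampling with a target distribution in the setting of matrix approximation.

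\section{Proof of the Main Theorem}

We prove Theorems~\ref{thm:main} and~\ref{thm:high} together. All constants hidden in this section are absolute. Copies of a point count as different data points, and $a^+=\max\{a,0\}$. Since $m\le4^k$, a factor $(mk)^{O(1)}$ can be absorbed into $2^{O(k)}$. If $\OPT=0$ the algorithm always succeeds, so we assume $\OPT>0$.

\subsection{The Bad Instances}\label{sec:bad}
In this subsection we may assume that $m$ exceeds a large constant, since otherwise $q_d\le1$ gives the upper bounds. Each instance has a set $H$ of $k$ data points called {\em hubs}. The first lemma shows that a successful run must pick most of them.

\begin{lemma}\label{lem:cert}
Let $\tau:X\to[0,\infty)$ and $g(x)=\sum_{y\in X}(\tau(y)-\|x-y\|^2)^+$. Suppose each $y\in X$ has a hub at squared distance at most $\tau(y)$, and all other hubs at squared distance at least $\tau(y)$. Suppose $g=g_0$ on $H$ and $g\le g_0-\Delta$ on $X\setminus H$, where $\Delta>0$. Then $\OPT=\phi_H(X)$, and a successful run picks at least $k-T$ hubs, where $T=\lfloor\epsilon\OPT/\Delta\rfloor$.
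\end{lemma}
\begin{proof}
For every $C$ and $y$,
\[
D_C(y)^2\ge\tau(y)-\sum_{c\in C}(\tau(y)-\|c-y\|^2)^+,
\]
with equality when $C=H$. Summing over $y$ shows that a set of $k$ points, of which $t$ are not hubs, costs at least $\phi_H(X)+t\Delta$. \qed
\end{proof}

The next lemma bounds the chance of picking many hubs.

\begin{lemma}\label{lem:row}
Let $h_1,h_2,\dots$ be some of the hubs, with $\|h_i-h_j\|\le4|i-j|$. Suppose that in every iteration, whatever the history, a hub is picked with probability at most $\pi$. For $r\ge1$ and $b\ge 0$, the probability that the centers include $r$ of the $h_i$ and $b$ further hubs is at most
\[
2^{O(k)}\cdot(k/\OPT)^{r-1}\cdot\pi^b .
\]
\end{lemma}
\begin{proof}
Fix the $r$ iterations and the $b$ iterations in question, in at most $3^k$ ways. Fix the distinct indices $i_1,\dots,i_r$ in the order in which they are picked, in at most $k^r$ ways. For $j\ge2$ put $\gamma_j=\min_{j'<j}|i_j-i_{j'}|$. The current cost is always at least $\OPT$. So, once $h_{i_1},\dots,h_{i_{j-1}}$ are centers, an iteration picks $h_{i_j}$ with probability at most $16\gamma_j^2/\OPT$.

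If $s$ of the $\gamma_j$ are at least $\gamma$, then the corresponding indices and $i_1$ are pairwise at least $\gamma$ apart, so $\gamma\le k/s$. Hence $\prod_j\gamma_j\le k^{r-1}/(r-1)!\le e^k$. A union bound gives $3^kk^r\cdot16^ke^{2k}\OPT^{-(r-1)}\pi^b$. \qed
\end{proof}

\begin{lemma}\label{lem:line}
The upper bound of Theorem~\ref{thm:main} holds for $d=1$.
\end{lemma}
\begin{proof}
Let $\mu=16^\ell$ be the largest power of $16$ with $3\mu\le m$. A {\em bar} at $h$ consists of one hub at $h$ and $\mu$ points at each of the two ends $h\pm1$. A {\em tail} for this bar consists of $\mu/16^j$ points at $h+4^j$, for $j=1,\dots,\ell$.

Place $k-b$ bars without tails in a row, at $4,8,12,\dots$. Place $b$ bars with tails so that each of their hubs is at distance at least $4^{\ell+2}$ from every other hub. There are at most $3\mu k\le mk$ points.

Let $\tau=0$ at hubs, $\tau=4$ at ends, and $\tau=16^j$ at the $j^{th}$ location of a tail. Then $g=6\mu$ at every hub. For $x=h+4^j$ with $j\ge0$, the tail locations beyond $x$ contribute at most
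\[
\sum_{i>j}\frac{\mu}{16^i}\cdot2\cdot4^i4^j\le\frac{2\mu}3
\]
to $g(x)$. The only other contribution to $g$ at a non-hub comes from its own location. This is $4\mu$ at an end and $\mu$ at a tail point. So Lemma~\ref{lem:cert} applies with $\Delta=\mu$, and with $\Delta=2\mu$ if $b=0$. It gives $\OPT=\mu(2k+\ell b)$.

First take $b=0$. Then $T\le\epsilon k$, and Lemma~\ref{lem:row} with $r=k-T$ gives $q_1=O(m^{\epsilon-1})$. This is enough when $\epsilon\ln m\ge1$.

Now let $\epsilon\ln m<1$, and put
\[
\Lambda=\Big(\epsilon\ln m+\frac{\ln\ln m}{\ln m}\Big)^{-1},\qquad b=\Big\lceil\frac{k\Lambda}{\ln m}\Big\rceil .
\]
We have $1/2\le\Lambda\le\ln m/\ln\ln m$ and $\ln m\le2k$. Thus $b=\Theta(k\Lambda/\ln m)=O(k/\ln\ln m)$. It follows that $\OPT=\Theta(mk\Lambda)$ and $T=O(\epsilon\Lambda k)=O(k/\ln m)$.

For any current center set $S$ we have $D_S(h)^2\le2D_S(h+1)^2+2$ and $\phi_S(X)\ge2\mu k$. So the hubs have total cost at most $2\phi_S(X)/\mu+2k\le3\phi_S(X)/\mu$. We may therefore take $\pi=3/\mu$, which also covers the first iteration.

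A successful run picks $r=k-T-b\ge1$ hubs of the row and $b$ further hubs. By Lemma~\ref{lem:row}, this has probability at most
\[
2^{O(k)}(m\Lambda)^{-(k-T-b-1)}m^{-b}=2^{O(k)}(m\Lambda)^{-k}\cdot(m\Lambda)^{T+1}\cdot\Lambda^b .
\]
The last two factors are $2^{O(k)}$, so $q_1=O(1/(m\Lambda))$. \qed
\end{proof}

\begin{lemma}\label{lem:highinst}
The upper bound of Theorem~\ref{thm:high} holds.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:line} we may assume $\epsilon\ln m\le1$. Put $R=\lceil1/(40\beta)\rceil$ and $\mu=\lfloor m/(16R)\rfloor\ge1$.

Take $45R^2$ unit vectors in $\R^{d'}$ with pairwise inner products at most $1/4$. Two normalized random sign vectors violate this condition with probability at most $e^{-d'/32}$, so $d'=O(\ln(2R))$ suffices. Label the vectors $u_{i,j}$, where $i$ is read modulo $3R$ and $1\le j\le15R$. For $i=1,\dots,k$, place one hub at $h_i$ and $\mu$ points at each $y_{i,j}$, where
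\[
h_i=(i,\ u_{i,1},\ 0),\qquad y_{i,j}=(i,\ (R+1)u_{i,1},\ 2Ru_{i,j}).
\]
These are at most $mk$ points in $\R^{1+2d'}$.

We have $\|y_{i,j}-h_i\|^2=5R^2$. Every location other than $h_i$ and $y_{i,j}$ is at squared distance at least $5R^2+R$ from $y_{i,j}$:
\begin{itemize}
\item if its first coordinate differs from $i$ by a nonzero multiple of $3R$, the squared distance is at least $9R^2$;
\item for any other hub, it is at least $(R+1)^2-(R+1)/2+1+4R^2$;
\item for any other $y_{i',j'}$, the last block alone contributes at least $6R^2$.
\end{itemize}
Let $\tau=0$ at hubs and $\tau=5R^2+R$ elsewhere. Then $g=15\mu R^2$ at hubs and $g\le6\mu R^2$ elsewhere. Lemma~\ref{lem:cert} gives $\OPT=75\mu R^3k=\Theta(mR^2k)$ and $T=O(\epsilon Rk)=O(k/\ln m)$.

Finally, $\|h_i-h_j\|\le4|i-j|$. By Lemma~\ref{lem:row} with $b=0$, the success probability is at most $2^{O(k)}(mR^2)^{-(k-T-1)}\le 2^{O(k)}(\beta^2/m)^k$. \qed
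\end{proof}

\subsection{The Shape of an Optimal Solution}\label{sec:shape}
From now on, $X$ is an arbitrary dataset of at most $mk$ points in $\R^d$, scaled so that $\OPT=k$. Put $N=8\cdot33^d$.

Let $C=\{c_1,c_2,\dots\}$ be a set of at most $k$ data points that is cheapest among sets of its size, and suppose $\phi_C(X)\le2k$. Assign each point to a nearest center. This gives clusters $A_i$, with sizes $n_i$ and costs $o_i=\sum_{y\in A_i}\|y-c_i\|^2$.

Let $G$ be the largest decrease in cost obtained by adding one data point to $C$. Let $L$ be the smallest increase caused by deleting one center, with $L=\infty$ if $|C|=1$. Then
\begin{equation}\label{eq:LG}
L\ge G\ge1/m .
\end{equation}
Indeed, a point that saves $G$ when added to $C$ saves at least $G$ when added to $C\setminus\{c_i\}$, and this swap cannot lower the cost. Also, adding the most expensive point saves at least $\phi_C(X)/(mk)\ge1/m$.

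The next lemma is Observation 2.

\begin{lemma}\label{lem:tail}
Let $z\in\R^d$, and let $Y\subseteq X$ satisfy $D_C(y)\ge\|y-z\|/2$ for all $y\in Y$. For every $\rho>0$, at most $NG/\rho^2$ points of $Y$ are at distance $\rho$ or more from $z$. Consequently,
\[
\sum_{y\in Y}\|y-z\|\le2\sqrt{NG|Y|},\qquad \sum_{y\in Y}\|y-z\|^2\le2NG\ln(1+|Y|).
\]
\end{lemma}
\begin{proof}
By the volume bound for coverings, the shell $\rho\le\|y-z\|<2\rho$ splits into at most $33^d$ parts of diameter at most $\rho/4$. Adding a point of $Y$ to $C$ saves at least $\rho^2/4-\rho^2/16$ on every point of $Y$ in the same part. So each part holds at most $16G/(3\rho^2)$ points of $Y$. Summing over the parts, and over the shells for $\rho,2\rho,4\rho,\dots$, gives the first claim.

Thus the $j^{th}$ farthest point of $Y$ is at squared distance at most $NG/j$ from $z$. Sum over $j$, using $\sum_{j\le s}j^{-1/2}\le2\sqrt s$ and $1/j\le2\ln(1+1/j)$. \qed
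\end{proof}

For a nonempty set $S\subseteq X$, define the {\em weight} of cluster $i$ as
\[
w_i(S)=n_iD_S(c_i)^2 .
\]
We need two lower bounds on the weights. The first uses the quantities
\[
L'=\min\{L,1\},\qquad \theta=\frac1{80}\,L'\max\{L',1/N\}.
\]

\begin{lemma}\label{lem:sep}
Any $v$ clusters that contain no point of $S$ have total weight at least $\theta v^2/k$.
\end{lemma}
\begin{proof}
We may assume $|C|\ge2$. Let $s_i$ be the distance from $c_i$ to the nearest other center, and put $B_i=(\sum_{y\in A_i}\|y-c_i\|)^2/n_i$. Then $B_i\le o_i$ by Cauchy--Schwarz, and $B_i\le4NG\le4NL$ by Lemma~\ref{lem:tail}.

Deleting $c_i$ and sending $A_i$ to that nearest center shows that
\[
L\le n_is_i^2+2s_i\sqrt{n_iB_i}.
\]
Hence $s_i\sqrt{n_i}\ge\sqrt{L+B_i}-\sqrt{B_i}\ge L/(2\sqrt{L+B_i})$. As $\sum_io_i\le2k$, we get
\[
\sum_i\frac1{n_is_i^2}\le\frac{4k}{L}\Big(1+\min\Big\{\frac2L,4N\Big\}\Big)\le\frac{20k}{L'}\min\Big\{\frac1{L'},N\Big\}=\frac{k}{4\theta}.
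\]
If $x\in A_j$ with $j\ne i$, then $s_i\le\|c_i-c_j\|\le2\|x-c_i\|$. So $w_i(S)\ge n_is_i^2/4$ whenever $A_i$ contains no point of $S$. The reciprocals of the $v$ weights therefore sum to at most $k/\theta$, and Cauchy--Schwarz finishes the proof. \qed
\end{proof}

The second bound is stronger when $S$ is a small subset of $C$.

\begin{lemma}\label{lem:early}
If $S\subseteq C$ and $|S|=j\ge1$, then $\sum_iw_i(S)\ge k-2NG(2j\ln m+k)$.
\end{lemma}
\begin{proof}
The points $y\in A_i$ with $\|y-c_i\|<D_S(c_i)$ contribute at most $w_i(S)$ to $\phi_C(X)$. Attach every other point $y\in A_i$ to a point $z\in S$ nearest to $c_i$. Then $D_C(y)\le\|y-z\|\le2D_C(y)$. Apply Lemma~\ref{lem:tail} to the points attached to each $z$. By concavity of the logarithm,
\[
k\le\phi_C(X)\le\sum_iw_i(S)+2NG\,j\ln(1+mk/j).
\]
Finally, $j\ln(1+mk/j)\le j\ln(2m)+j\ln(k/j)\le2j\ln m+k$. \qed
\end{proof}

\subsection{A Guided Sampling Procedure}
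Waiting for k-means++ to pick the point $c_i$ itself loses a factor $n_i$ in probability. We first show that this loss can be avoided if the cost of $A_i$ is allowed to double. Put
\[
\eta=1/\ln m,\qquad K=306\min\{\ln m,\,2N\}.
\]

\begin{lemma}\label{lem:loose}
Suppose $\phi_S(A_i)>(2+\eta)o_i$. There is a distribution $\nu$ on $A_i$ such that
\[
\mathbf E_{x\sim\nu}[\phi_{S\cup\{x\}}(A_i)]\le2o_i\qquad\text{and}\qquad\nu(x)\,w_i(S)\le K\,D_S(x)^2\ \text{ for all }x\in A_i .
\]
\end{lemma}
\begin{proof}
Drop the index $i$, and write $D=D_S$ and $\phi=\phi_S(A)$. The triangle inequality gives $w(S)\le2\phi+2o\le3\phi$. So the second property follows from $\nu(x)\le(K/3)D(x)^2/\phi$. Let $\eta'=\max\{\eta,1/(2N)\}\le1$, so that $K/3=102/\eta'$.

{\em Case 1: $\phi>(2+\eta')o$.} Let $B=\{x\in A: D(x)^2>2\|x-c\|^2\}$. Then $\phi_S(B)\ge\phi-2o\ge\eta'\phi/3>0$. Let $\nu$ be uniform on $B$.

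On $B$ we have $|D(x)-D(c)|\le D(x)/\sqrt2$, so $D^2$ varies there by a factor of at most $(3+2\sqrt2)^2<34$. Therefore
\[
\nu(x)\le\frac{34D(x)^2}{\phi_S(B)}\le\frac{102D(x)^2}{\eta'\phi}.
\]
Serving $B$ from a uniform point of $B$ costs, in expectation, twice as much as serving it from its mean. This is at most $2\sum_{y\in B}\|y-c\|^2$. Each $y\in A\setminus B$ already costs at most $2\|y-c\|^2$. The expected total is at most $2o$.

{\em Case 2: $\phi\le(2+\eta')o$.} Now $\eta'=1/(2N)$. Let $f(x)=(D(x)^2-\|x-c\|^2)^+$ and $F=\sum_{x\in A}f(x)$. Then $F\ge\phi-o\ge\phi/2\ge o$. Take $\nu(x)=f(x)/F$, which is at most $2D(x)^2/\phi$.

Using a $1/2$-net of the unit sphere, split $\R^d$ into at most $5^d\le N$ cones with apex $c$, each of angular diameter at most $60^\circ$. If $x$ and $y$ lie in one cone and $\|x-c\|\le\|y-c\|$, then $\|x-y\|\le\|y-c\|$. So adding $x$ saves at least $f(y)$ on $y$. Let $F_1,F_2,\dots$ be the sums of $f$ over the cones. The expected saving is at least
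\[
\frac1F\sum_j\frac{F_j^2}2\ge\frac F{2N}\ge\eta'o ,
\]
which brings the expected cost down to at most $2o$. \qed
\end{proof}

Fix a set $I$ of clusters, called {\em loose}. Given the current centers $S$, a cluster is {\em closed} if it contains a point of $S$, or if it is loose and $\phi_S(A_i)\le(2+\eta)o_i$. Otherwise it is {\em open}. Let $W$ be the total weight of the open clusters.
\begin{quote}
{\bf GuidedSamp}: Start with $S=\{c_1\}$. While some cluster is open, perform the following step. Choose an open cluster $i$ with probability $w_i(S)/W$. If $i\notin I$, add $c_i$ to $S$. If $i\in I$, add a point drawn from the distribution of Lemma~\ref{lem:loose}.
\end{quote}
Let $\psi_i$ be the value of $\phi_S(A_i)$ at the moment when cluster $i$ closes. By construction,
\begin{equation}\label{eq:psi}
\psi_i\le o_i\ \text{ for }i\notin I,\qquad \mathbf E[\psi_i]\le(2+\eta)o_i\ \text{ for }i\in I .
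\end{equation}
An execution is {\em good} if $\sum_i\psi_i\le(1+\epsilon)k$. A step is {\em hard} if $W<k/2$ at its start.

\begin{lemma}\label{lem:guided}
Suppose an execution is good with probability $Q$, and no execution has more than $k'$ hard steps. Then k-means++ succeeds with probability at least
\[
2^{-O(k)}\cdot Q\cdot\theta^{k'}\cdot K^{-|I|}\cdot m^{-(|C|-|I|)} .
\]
\end{lemma}
\begin{proof}
An execution produces a sequence of at most $k$ points, and no such sequence is a prefix of another. If k-means++ begins with the sequence of a good execution, it succeeds. So it is enough to compare the probabilities of one good sequence under the two procedures.

The algorithm starts with $c_1$ with probability at least $1/(mk)$. In a later step that picks $x\in A_i$, its probability is $D_S(x)^2/\phi_S(X)$. The ratio of this to the probability under {\bf GuidedSamp} is at least
\[
\frac1{n_i}\cdot\frac W{\phi_S(X)}\ \text{ if }i\notin I,\qquad\frac1K\cdot\frac W{\phi_S(X)}\ \text{ if }i\in I .
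\]
Along a good execution the closed clusters cost at most $2k$ in total, and an open cluster costs at most $2o_i+2w_i(S)$. Hence $\phi_S(X)\le6k+2W$.

In a step that is not hard, this gives $W/\phi_S(X)\ge1/14$. In a hard step with $v$ open clusters, Lemma~\ref{lem:sep} gives $W/\phi_S(X)\ge\theta v^2/(7k^2)$. The values of $v$ in different steps are distinct. So the product of $W/\phi_S(X)$ over all steps is at least $14^{-k}(k!/k^k)^2\theta^{k'}\ge2^{-O(k)}\theta^{k'}$.

Each cluster is chosen at most once. With $r=|C|-|I|$, the AM--GM inequality gives $\prod_{i\notin I}n_i\le(mk/r)^r\le e^km^r$. Multiplying these bounds and summing over the good sequences proves the lemma. \qed
\end{proof}

\subsection{k-means++ Succeeds with the Claimed Probability}
It remains to choose $C$ and $I$. We begin with the exact optimum.

\begin{lemma}\label{lem:exact}
For $\epsilon=0$, and hence for every $\epsilon$,
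\[
q_d=\Omega(m^{-3})\qquad\text{and}\qquad q_d=\Omega\Big(\frac{\ln\ln m}{N^2\,m\ln m}\Big).
\]
\end{lemma}
\begin{proof}
Let $C$ be an optimal solution, so $|C|=k$, and let $I=\emptyset$. Every execution is good and keeps $S\subseteq C$. Lemma~\ref{lem:guided} with $k'=k$ gives success probability $\Omega(\theta/m)^k$. By (\ref{eq:LG}) we have $\theta\ge1/(80m^2)$, which proves the first bound.

For the second, put $\Lambda=1/L'$ and $\Lambda_0=\ln m/\ln\ln m\ge e$. We have $\theta\ge1/(80N\Lambda)$, so we are done if $\Lambda\le\max\{\Lambda_0,8N\}$.

Otherwise $G\le L=1/\Lambda$. Let $\delta=\Lambda/(16N\ln m)$. Whenever $|S|\le\delta k$, Lemma~\ref{lem:early} gives
\[
W\ge k-\frac{4N\delta k\ln m}{\Lambda}-\frac{2Nk}\Lambda\ge\frac k2 .
\]
Since $W=0$ when $S=C$, this forces $\delta<1$. The steps start with $|S|=1,\dots,k-1$, so at most $(1-\delta)k$ of them are hard. Lemma~\ref{lem:guided} now gives success probability $\Omega(\Lambda^{\delta-1}/(Nm))^k$.

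Finally, $\ln\Lambda\ge\ln\Lambda_0\ge\frac12\ln\ln m$. Therefore
\[
\Lambda^\delta\ge\exp\Big(\frac\Lambda{32N\Lambda_0}\Big)\ge\frac\Lambda{32N\Lambda_0},
\]
and $\Lambda^{\delta-1}\ge1/(32N\Lambda_0)$. \qed
\end{proof}

For $\epsilon>0$, we first spend the slack on dropping centers of little value. What remains is spent on loose clusters.

\begin{lemma}\label{lem:approx}
Let $\epsilon>0$ and $\alpha=\min\{1,\epsilon\ln m\}/200$. Then
\[
q_d=\Omega\big(m^{\epsilon-1}\cdot\alpha\max\{\alpha,1/N\}\cdot K^{-\epsilon}\big).
\]
\end{lemma}
\begin{proof}
For $j\ge1$ put $\lambda_j=\alpha\,m^{-(j-\epsilon k)^+/(2k)}$. Comparison with an integral gives
\[
\sum_{j\ge1}\lambda_j\le\alpha\Big(\epsilon k+\frac{2k}{\ln m}\Big)\le\epsilon k .
\]
Among nonempty sets of at most $k$ data points, let $C$ minimize
\[
\phi_C(X)-\sum_{j=1}^{k-|C|}\lambda_j ,
\]
and put $t=k-|C|$. Then $C$ is cheapest among sets of its size. Comparing it with an optimal solution gives $\phi_C(X)\le k+\min\{\alpha t,\epsilon k\}$, so Section~\ref{sec:shape} applies. Comparing it with the sets $C\setminus\{c_i\}$ gives $L\ge\lambda_{t+1}$. As $m^{1/(2k)}\le2$, we have $L'\ge\frac\alpha2m^{-(t-\epsilon k)^+/(2k)}$, and hence
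\begin{equation}\label{eq:theta}
\theta^k\ge2^{-O(k)}\big(\alpha\max\{\alpha,1/N\}\big)^k\,m^{-(t-\epsilon k)^+}.
\end{equation}

Let $J=\lfloor(\epsilon-3\eta)k\rfloor$, which may be negative. If $t\ge J$, take $I=\emptyset$. Then every execution is good.

If $t<J$, let $I$ consist of the $J-t$ clusters with the smallest $o_i$. By (\ref{eq:psi}),
\[
\mathbf E\Big[\sum_i\psi_i\Big]\le(k+\alpha t)\Big(1+\frac{J-t}{k-t}\Big)+2\eta k\le k+J+2\eta k\le(1+\epsilon-\eta)k .
\]
The middle inequality holds because
\[
(k+J)(k-t)-(k+\alpha t)(k+J-2t)=t\big(k-J-\alpha(k+J-2t)\big)
\]
and $k-J\ge k/100\ge2\alpha k$. By Markov's inequality, an execution is good with probability at least $\eta/2\ge1/(4k)$.

In both cases $|I|\le\epsilon k$ and $|C|-|I|=k-\max\{t,J\}$. Apply Lemma~\ref{lem:guided} with $k'=k$, and use (\ref{eq:theta}). The resulting power of $m$ is
\[
m^{-k+\max\{t,J\}-(t-\epsilon k)^+}\ge m^{-k+J}\ge m^{(\epsilon-1)k}e^{-3k}/m ,
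\]
and the lemma follows. \qed
\end{proof}

\begin{proof}[Theorems~\ref{thm:main} and~\ref{thm:high}]
The upper bounds are Lemmas~\ref{lem:line} and~\ref{lem:highinst}, since a dataset embeds in any higher dimension.

For the lower bounds, recall that $N=2^{O(d)}$ and $K=O(\min\{N,\ln m\})$. So Lemma~\ref{lem:approx} gives both
\[
q_d\ge2^{-O(d)}m^{\epsilon-1}\alpha\qquad\text{and}\qquad q_d=\Omega\big(m^{\epsilon-1}\alpha^2(\ln m)^{-\epsilon}\big).
\]
If $\epsilon\ln m\ge1$, these are the claimed bounds. Otherwise $m^\epsilon\le e$, and in each case we take the larger of this bound and the corresponding bound of Lemma~\ref{lem:exact}. \qed
\end{proof}

\section{The k-median Problem}
In the discrete k-median problem the cost of $C$ is $\sum_xD_C(x)$. The corresponding seeding algorithm, called {\bf SmpAlg} in~\cite{jjy13}, draws points with probability proportional to $D_S(x)$. Define $q'_d$ for this problem in the same way as $q_d$. In high dimension, the exact optimum then has worst-case probability $\Theta(m^{-2})^k$, against $\Theta(m^{-3})^k$ for k-means.

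\begin{theorem}
Let $\epsilon\le1/\ln m$. Then $q'_d=\Omega(\beta/m)$ for every $d$, and $q'_d=O(\beta/m)$ for $d\ge c\ln(2/\beta)$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:cert} and~\ref{lem:row} hold, with the same proofs, when squared distances are replaced by distances. Use the instance of Lemma~\ref{lem:highinst}, with $\tau=0$ at hubs and $\tau=\sqrt{5R^2+R}$ elsewhere. At hubs,
\[
g=15R\mu\big(\sqrt{5R^2+R}-\sqrt5R\big)\ge3R\mu ,
\]
and elsewhere $g\le\sqrt6R\mu$. So we may take $\Delta=R\mu/2$. Then $\OPT=\Theta(mRk)$ and $T=O(\epsilon Rk)=O(k/\ln m)$. Lemma~\ref{lem:row} gives $q'_d=O(1/(mR))=O(\beta/m)$.

For the lower bound, scale so that $\OPT=k$. Inequality (\ref{eq:LG}) is unchanged. Run {\bf GuidedSamp} with $I=\emptyset$ and $w_i(S)=n_iD_S(c_i)$. Deleting $c_i$ raises the cost by at most $n_is_i$, and $S\subseteq C$, so every open cluster has weight at least $L$. The proof of Lemma~\ref{lem:guided} therefore applies with $\theta=L'$.

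An optimal $C$ has $\theta\ge1/m$, which gives $q'_d=\Omega(m^{-2})$. For $\epsilon>0$, the set $C$ defined in Lemma~\ref{lem:approx} has $k-t$ centers and $\theta\ge\frac\alpha2m^{-t/k}$, which gives $q'_d=\Omega(\alpha/m)$. The larger of these two bounds is $\Omega(\beta/m)$. \qed
\end{proof}

\section{Conclusions and Open Problems}
For each fixed dimension, we have found the worst-case probability that k-means++ comes within a factor $1+\epsilon\le1.99$ of the discrete optimum, up to a constant factor per center. Planar data can force a logarithmic ratio~\cite{bja14}, just as high dimensional data can. Near ratio $1$, however, the two cases are far apart.

Three questions remain. Theorem~\ref{thm:high} leaves a gap of $(\ln m)^\epsilon$ in high dimension. We have assumed $m\le4^k$, and for much larger $m$ the first center and the rounding of $\epsilon k$ must be accounted for. Finally, we have not determined the k-median probability in fixed dimension. Our bars are of no use there, because an end of a bar serves the two ends as cheaply as the hub does.

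\end{document}
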